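# The expressivity of relational Bayesian networks with mean and noisy-or: Constant-depth sampling and smoothness laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which families of distributions can be specified by acyclic relational Bayesian networks with mean, noisy-or, rational parameters and latent predicates. Up to exponentially small total variation distance, they are exactly the families sampled by uniform polynomial-size constant-depth circuits that work wherever the domain is placed in memory. No built-in order is assumed, and no conditioning is used. First-order definitions over coins of bias $1/2$ and $1/n$, where $n$ is the domain size, already reach this class; with least fixed points they capture polynomial-time sampling. We then derive a replacement for the zero/one law: up to superpolynomially small error, query probabilities are locally polynomials of logarithmic degree in the domain size and in the counts of unary evidence. Finally, we show that this law is the only obstacle to defining a combination function of Boolean arguments with polynomially small error, provided the function is computable in logarithmic space and is bounded away from zero and one (a weaker condition suffices).

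**Keywords:** Bayesian networks; Finite model theory; Descriptive complexity; Combination functions; Complexity of sampling

## 1. Introduction

Relational specification languages describe, with a few formulas, a Bayesian network for every finite domain. Cozman and Mauá [7] proposed a finite model theory of such languages, in order to understand what they can express. For specifications made of independent coins and first-order definitions, they obtained two contrasting results. If one may condition on very unlikely events, inference captures the complexity class PP. Without conditioning, and with predicates of positive arity, there is a zero/one law. Consequently those specifications cannot define the *mean* combination function of Jaeger's relational Bayesian networks [18], since the mean yields a coin of bias $1/n$ on a domain of size $n$. Cozman and Mauá left the definability of combination functions as an open research program.

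Their results do not settle the question a modeler would ask first: *which distributions can a relational Bayesian network specify?* Most work in this direction isolates fragments that become simple on large domains. Jaeger's convergence theorem covers noisy-or but not the mean [19]. Koponen and Weitkämper handle the mean under continuity conditions that exclude noisy-or, and compare the asymptotic expressivity of the resulting languages [22,23]. We know of no characterization of the language in which the two functions are freely combined.

We give one here, for acyclic networks with rational parameters and latent predicates. Up to exponentially small error, these networks *capture constant-depth sampling*: they specify exactly what uniform $\mathsf{AC}^0$ circuits can generate when the domain is presented as an arbitrary subset of memory. The coin of bias $1/n$ used by Cozman and Mauá as a counterexample turns out to be complete, in that adding it to their language recovers every network with mean and noisy-or. The main step is to show that first-order formulas can use this coin to order the whole domain and to embed it in a copy of arithmetic.

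The characterization decides many concrete questions. Uniform linear orders, permutations and trees, and preferential attachment graphs with one edge per site, can all be specified without recursion, up to exponentially small error. On the other hand, no such network generates a perfect matching of a bare domain with more than negligible probability. We also classify the combination functions of Boolean arguments that are definable with polynomially small error, under a computability assumption and a regularity assumption.

Section 2 defines the specification languages, and Section 3 introduces samplers and the necessary facts about circuits. Section 4 proves the capturing theorems. Section 5 derives the law that takes the place of the zero/one law, and Section 6 proves its converse and applies it to combination functions. Section 7 lists some remaining questions.

## 2. Relational Bayesian networks

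All vocabularies are finite and relational. A structure $\mathfrak A$ has a finite nonempty domain $\mathcal D$, whose size is denoted by $n$. Logarithms are in base two, and $[N]=\{0,\dots,N-1\}$.

*Probability formulas* [18] take values in $[0,1]$ and are built as follows.

- A rational constant in $[0,1]$ is a probability formula. So is an atom or an equality, with value $0$ or $1$.
- If $F_1,F_2,F_3$ are probability formulas, so is $F_1F_2+(1-F_1)F_3$.
- If $F_1,\dots,F_k$ are probability formulas and $\psi$ is a first-order formula, then $\mathsf{comb}\{F_1,\dots,F_k\mid \vec y;\psi\}$ is a probability formula, where $\mathsf{comb}$ is mean or noisy-or.

The last construct binds $\vec y$. It collects the multiset of values of the $F_i$, over all $i$ and all $\vec y$ that satisfy $\psi$. The mean returns their average, and noisy-or returns $1-\prod(1-p)$, with $p$ ranging over the multiset. Both return $0$ on the empty multiset.

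**Definition 1.** A *relational Bayesian network*, abbreviated RBN, consists of *input* predicates and a list of further predicates $R_1,\dots,R_m$. Each $R_i$ has a probability formula $F_i(\vec x)$ that mentions only input predicates and $R_1,\dots,R_{i-1}$. Some of the $R_i$ are *output* predicates; the others are *latent*. □

Given a structure $\mathfrak A$ that interprets the input predicates, the $R_i$ are generated in turn. Conditional on the earlier predicates, the groundings $R_i(\vec a)$ are independent, and each is true with probability $F_i(\vec a)$. For an RBN $\tau$, we write $\tau(\mathfrak A)$ for the resulting distribution of the output predicates.

Jaeger admits arbitrary combination functions; in this paper an RBN uses only mean and noisy-or. He also restricts $\psi$ to simple constraints. Our results hold with or without this restriction, as the networks we construct use only trivial constraints.

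The specifications of Cozman and Mauá, called RELBNs, give each predicate either a constant probability or a first-order definition. We add one construct to them.

**Definition 2.** A *sparse RELBN* is an RBN in which each $R_i$ either has a first-order definition, or is a *root* whose groundings are independent coins, all of bias $1/2$ or all of bias $1/n$. □

These are indeed RBNs. Convex combinations give the connectives, noisy-or of Boolean values gives existential quantification, and $\mathsf{mean}\{x=y\mid y;\,y=y\}$ has value $1/n$.

**Example 1.** Take a binary root $S$ of bias $1/n$, and define
$$\mathsf{link}(x,y)\equiv \neg(x=y)\wedge(S(x,y)\vee S(y,x)).$$
This sparse RELBN specifies the random graph $G(n,2/n-1/n^2)$ that is used in [7] to separate the mean from RELBNs. □

A *model* $K$ assigns to each input structure $\mathfrak A$ a distribution $K(\mathfrak A)$ over interpretations of the output predicates on the same domain. We say that $\tau$ *defines $K$ with error $O(\varepsilon)$* if, for some constant $C$, all large $n$, and all $\mathfrak A$ of size $n$, the total variation distance between $\tau(\mathfrak A)$ and $K(\mathfrak A)$ is at most $C\varepsilon(n)$. Note that the distance concerns the joint distribution of all output groundings.

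## 3. Some circuit complexity, and the complexity of sampling

Let $\mathsf{BIT}(x,i)$ mean that digit $i$ in the binary expansion of $x$ is $1$. First-order logic on $([N],<,\mathsf{BIT})$ coincides with DLOGTIME-uniform $\mathsf{AC}^0$, the class of uniform circuits of constant depth and polynomial size [2,17]. Such circuits generate distributions when they are fed random bits [31]. We adopt the logical presentation.

A *placement* of $\mathfrak A$ is an injection $\iota:\mathcal D\to[N]$, for any $N\ge n$. It yields a structure on the *memory* $[N]$, containing $<$, $\mathsf{BIT}$, the set $U=\iota(\mathcal D)$ of occupied addresses, and the images of the input relations.

**Definition 3.** A *sampler* consists of finitely many *coin predicates*, and of one first-order formula for each output predicate. The formulas may mention $<$, $\mathsf{BIT}$, $U$, the input predicates and the coin predicates. Given a placement, all groundings of coin predicates over $[N]$ are independent fair coins. The formulas are evaluated in the memory, and the resulting relations are pulled back to $\mathcal D$ through $\iota$. □

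A sampler *samples $K$ with error $O(\varepsilon)$* if its output is within $C\varepsilon(n)$ of $K(\mathfrak A)$ for some constant $C$, all large $n$, all $\mathfrak A$ of size $n$, and *all placements*. Thus a sampler can use arithmetic freely, but it cannot assume that the domain is stored contiguously.

We use the following known facts. In the first three, "definable" means first-order definable with $<$ and $\mathsf{BIT}$.

**(F1)** On an initial segment $[m]$, the pair $(<,\mathsf{BIT})$ and the graphs of $(+,\times)$ define each other. They also define the corresponding relations on $[m]^j$, identified lexicographically with $[m^j]$, for each fixed $j$ [17,28].

**(F2)** For fixed $e$, one can definably test whether a definable set has at most $(\log N)^e$ elements and, if so, define its cardinality [10].

**(F3)** If a string of length $(\log N)^{O(1)}$ is definable, so is its image under any fixed function computable in logarithmic space. This is Nepomnjaščiĭ's argument [26]: one variable holds $\sqrt{\log N}$ configurations, so a recursion of constant depth covers the computation.

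**(F4)** Iterated sums, iterated products and quotients of binary integers are computable in logarithmic space [16].

**(F5)** For each depth there are constants $C,e$ with the following property. Take a circuit of that depth and of size $M\ge2$. Independently leave each input free with probability $p$, and otherwise fix it by a fair coin. The probability that the restricted function has no decision tree of depth less than $t$ is at most $(Cp(\log M)^e)^t$. This is a form of Håstad's switching lemma [13,14,27].

## 4. The descriptive complexity of relational Bayesian networks

### 4.1. Capturing constant-depth sampling

Our main result is the following.

**Theorem 1.** *Let $K$ be a model, and suppose $\varepsilon(n)\ge 2^{-n^c}$ for some constant $c$. The following are equivalent:*

1. *some RBN defines $K$ with error $O(\varepsilon)$;*
2. *some sparse RELBN defines $K$ with error $O(\varepsilon)$;*
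3. *some sampler samples $K$ with error $O(\varepsilon)$.*

We begin with the easier direction. Constant-depth circuits cannot compute a mean, but they can toss a coin whose bias is a mean, by picking one argument at random. Shelah used the same rejection device for random binary functions [29].

**Lemma 1.** *For every RBN $\tau$ and every $c$, there is a sampler whose output is within $2^{-N^c}$ of $\tau(\mathfrak A)$, for all large $N$ and all placements of structures $\mathfrak A$ in $[N]$.*

**Proof.** We first implement *draws*. Given definable sets $X(\vec x)\subseteq[N]^j$, we want an independent uniform element of each nonempty $X(\vec x)$. A *trial* is a block of $j\lceil\log N\rceil$ fresh coins, read as $j$ binary numbers. With $\mathsf{BIT}$, a formula can say that a trial spells a given tuple. Give each $\vec x$ its own $N^e$ trials, indexed by $[N]^e$, and take the first one that spells an element of $X(\vec x)$.

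If such a trial exists, the element is uniform. None exists with probability at most $\exp(-N^e/(2N)^j)$. We will need polynomially many draws, with a polynomial that does not depend on $e$. For large $e$ they can therefore be coupled with perfect draws, except with probability $2^{-N^c}$. So assume that draws are perfect.

Identify $\mathcal D$ with $U$, and relativize all quantifiers in $\tau$ to $U$. Suppose the predicates before $R_i$ have been defined. Let $F$ be a probability formula over them, and let $\vec x$ be any tuple containing its free variables. We build a formula $\theta_F(\vec x)$ whose groundings over $U$, conditional on the earlier predicates, are independent and true with probabilities $F(\vec a)$. Each occurrence of a subformula gets its own coins.

- For a constant $a/b$, draw an element of $[b]$ and test whether it is less than $a$.
- For an atom or an equality, use its truth value.
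- For a convex combination, use $(\theta_{F_1}\wedge\theta_{F_2})\vee(\neg\theta_{F_1}\wedge\theta_{F_3})$.
- For noisy-or, use $\exists\vec y\in U:\psi\wedge\bigvee_j\theta_{F_j}(\vec x,\vec y)$.
- For the mean, draw a pair $(j,\vec y)$ with $\vec y$ in $U$ satisfying $\psi$, and return $\theta_{F_j}(\vec x,\vec y)$. Return false if there is no such pair.

In each case the probability is correct by induction, and distinct values of $\vec x$ use disjoint sets of fresh coins. Define $R_i$ by $\theta_{F_i}$, and continue along the list. □

For the converse, a sparse RELBN must build a memory out of a domain that may have no structure at all. Arithmetic has long been interpreted on *small subsets* of random structures, by letting elements code relations on those subsets [6,21,30]. We borrow that coding idea. Orders on a *whole* random structure have been obtained with counting or parity operators [9,12,15]; this is how Eickmeyer and Grohe capture BPP [12]. Here we need fixed first-order formulas that give a distinct address to every element, with an exponentially small probability of failure.

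**Lemma 2.** *For every positive integer $c$ there are an integer $s$ and a sparse RELBN without input predicates such that, for large $n$, with probability at least $1-2^{-n^c}$, its defined predicates describe:*

- *a set $Z\subseteq\mathcal D^s$ with two relations that make it isomorphic to $([N],<,\mathsf{BIT})$, for some $N$;*
- *an injection of $\mathcal D$ into $Z$.*

**Proof.** Put $t=c+1$ and $s=2t+2$. Let $p$ range over $\mathcal D^s$ and $v$ over $\mathcal D^t$. We use a root $S(p,z)$ of bias $1/n$, and three roots of bias $1/2$:
$$O(p,z,z'),\qquad W(p,z,z',z''),\qquad H(v,z,z').$$

Call each $p$ a *cell*. Its *support* is $S_p=\{z:S(p,z)\}$, and its *size* is $|S_p|$. The cell is *ordered* if $O(p,\cdot,\cdot)$ restricts to a strict linear order on $S_p$. For an ordered cell of size $m$, the order identifies $S_p$ with $[m]$. The restriction of $W(p,\cdot,\cdot,\cdot)$ then becomes a subset of $[m]^3$, called the *word* of $p$. A cell *belongs to* $a\in\mathcal D$ if its first $t+2$ coordinates all equal $a$. Exactly $n^t$ cells belong to each element.

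Words will serve as addresses. We use ternary words because, when $m^3$ is of order $\log n$, there are polynomially many words, while there are only $n^{o(1)}$ binary relations between two supports.

*Step 1: three likely events.* Put
$$m_0=\left\lceil((t+2)\log n)^{1/3}\right\rceil,\qquad m_1=\left\lfloor(s\log n)^{1/3}\right\rfloor .$$
For large $n$ we have $m_0\le m_1$. Also, $2^{m_1^2}=n^{o(1)}$ and $n^{t+2}\le 2^{m_0^3}=n^{t+2+o(1)}$. Uniformly for $m\le m_1$, a cell is ordered and of size $m$ with probability
$$\pi_m=\binom nm n^{-m}\left(1-\frac1n\right)^{n-m}\frac{m!}{2^{m^2}}=(e^{-1}+o(1))\,2^{-m^2}=n^{-o(1)}.$$
Given this, its word is uniform. Distinct cells are independent. Consider the following events.

**(E1)** For all $X,Y\subseteq\mathcal D$ of size at most $m_1$, every subset of $X\times Y$ is the restriction of $H(v,\cdot,\cdot)$ for some $v$.

There are at most $(n+1)^{2m_1}2^{m_1^2}$ requirements. Each fails with probability at most $\exp(-n^t2^{-m_1^2})$.

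**(E2)** Every subset of $[m_0]^3$ is the word of an ordered cell of size $m_0$.

There are polynomially many words. Each is missed with probability at most $\exp(-n^s\pi_{m_0}2^{-m_0^3})$.

**(E3)** For each $m$ with $m_0\le m\le m_1$ and each $a\in\mathcal D$, some ordered cell of size $m$ belonging to $a$ has a word that occurs in no ordered cell of size $m$ belonging to another element.

Fix $m$ and $a$, and expose the cells that belong to other elements. They carry fewer than $n^{t+1}\le 2^{m^3}/2$ words. Each cell belonging to $a$ then succeeds independently with probability at least $\pi_m/2$. All of them fail with probability at most $\exp(-n^t\pi_m/2)$.

By union bounds, the three events hold together except with probability $\exp(-n^{t-o(1)})\le2^{-n^c}$. Assume from now on that they hold.

*Step 2: selecting one size.* Let $p,q$ be ordered cells. Say that $p$ *embeds in* $q$ if, for some $v$, the restriction of $H(v,\cdot,\cdot)$ to $S_p\times S_q$ is the graph of an injection from $S_p$ to $S_q$. Say that $q$ *matches* $p$ if some such restriction is the graph of an order isomorphism. Both notions are first-order. The order isomorphism is unique, so when $q$ matches $p$ a formula can read the word of $q$ as a ternary relation on $S_p$.

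Call an ordered cell $p$ *complete* if it matches itself and the following holds: for each $q$ matching $p$ and each triple in $S_p^3$, some $q'$ matching $p$ has a word that differs from that of $q$ exactly at this triple. This is again first-order.

If a cell of size $m$ is complete, then all $2^{m^3}$ words occur, as they can be reached by changing one triple at a time. There are only $n^s$ cells, so $m\le m_1$. By (E1) and (E2), there is a complete cell of size $m_0$. Hence the largest size $m$ of a complete cell satisfies $m_0\le m\le m_1$.

Call a cell a *numeral* if it is complete and every complete cell embeds in it. By (E1), among ordered cells of size at most $m_1$, embedding compares sizes and matching is equality of sizes. So the numerals are exactly the ordered cells of size $m$, and every subset of $[m]^3$ is the word of a numeral.

*Step 3: arithmetic.* Identify $[m]^3$ lexicographically with the set $[m^3]$ of *positions*. Read a word as the binary expansion of a number in $[N]$, where $N=2^{m^3}$, and call this number the *value* of the numeral. Every element of $[N]$ is a value. Equality and order of values are definable, by inspecting the largest position at which two words differ.

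Fix a numeral $p$. Quantifying over numerals amounts to quantifying over all ternary relations on $S_p$. We can therefore define addition and multiplication on $S_p\cong[m]$, as the unique ternary relations that satisfy their recursion equations. By (F1), $\mathsf{BIT}$ is definable on positions.

A numeral $q$ has value equal to a position $j$ if and only if, for every position $i$, digit $i$ of its word agrees with $\mathsf{BIT}(j,i)$. Then $\mathsf{BIT}$ holds of the values of $p$ and $q$ if and only if the value of $q$ is a position at which the word of $p$ has a $1$. So $\mathsf{BIT}$ is definable on values.

*Step 4: addresses.* Let $\iota(a)$ be the least value that is carried by a numeral belonging to $a$ and by no numeral belonging to another element. It exists by (E3). The map $\iota$ is definable and injective.

Comparing $\iota(a)$ with $\iota(b)$ defines a linear order on $\mathcal D$, and hence a lexicographic order on cells. Let $Z$ contain the first numeral of each value. Then $Z$, the relations of Step 3, and $\iota$ are as required. □

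**Proof of Theorem 1.** Statement 2 trivially implies statement 1. Statement 1 implies statement 3 by Lemma 1, since $2^{-N^c}\le2^{-n^c}\le\varepsilon(n)$.

Assume statement 3, and take the sparse RELBN of Lemma 2, increasing $c$ to an integer if needed. For each coin predicate of the sampler, of arity $k$, add a root of bias $1/2$ and arity $ks$. Define $U$ and the images of the input relations on $Z$ through $\iota$. Define each output predicate by the corresponding formula of the sampler, with quantifiers ranging over $Z$, with the new roots as coins, and with arguments mapped through $\iota$.

Condition on any interpretation of $S,O,W,H$ for which the conclusion of Lemma 2 holds. This fixes a placement, and the new roots restricted to $Z$ are still independent fair coins. The conditional output is therefore distributed exactly as the output of the sampler on that placement, so it is within $C\varepsilon(n)$ of $K(\mathfrak A)$. Averaging, the total error is at most $C\varepsilon(n)+2^{-n^c}$. □

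The theorem replaces the design of a symmetric specification by the design of an algorithm.

**Example 2.** For every $c$, each of the following models is defined by a sparse RELBN with error $O(2^{-n^c})$. In each case we describe a sampler, with $e$ a large constant.

- *A uniform linear order.* Give each element $N^e$ coins, and compare the strings lexicographically. A tie has probability at most $N^22^{-N^e}$.
- *A uniform permutation.* List the elements in a uniform order. Cut the list before each element whose address is smaller than all earlier addresses, and read the blocks as cycles. This is Foata's bijection.
- *A uniform labeled tree.* Draw $N^e$ independent uniform elements of $U$. Link each element, other than the first one drawn, to the element drawn just before its first occurrence. This is the Aldous–Broder construction [1]. Some element is missed with probability at most $N\exp(-N^{e-1})$.
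- *A preferential attachment graph, with one edge per new site and uniformly random labels.* Order $U\times\{0,1\}$ uniformly, and view the two copies of each element as the ends of a chord. Link $a$ to the element whose right end is the first right end after the left end of $a$. This is the chord diagram description of Bollobás and Riordan [4]. □

### 4.2. Moving to fixed points

Cozman and Mauá suggest adding fixed-point operators to specifications [7]. With fair coins of positive arity and no input predicates, a zero/one law still holds [3]. The coin of bias $1/n$ changes the outcome.

**Theorem 2.** *Suppose $\varepsilon(n)\ge2^{-n^c}$ for some $c$, and allow least fixed-point operators in the definitions of sparse RELBNs. Such a specification defines $K$ with error $O(\varepsilon)$ if and only if a polynomial-time probabilistic Turing machine samples $K$ with error $O(\varepsilon)$, for every ordering of the domain used to encode its input.*

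**Proof.** A machine can evaluate fixed-point definitions in polynomial time. It can also generate all coins of bias $1/n$, with total error $2^{-n^c}$, by polynomially many rejection trials.

Conversely, Lemma 2 provides a linear order except with probability $2^{-n^c}$. A fresh fair root of large enough arity, read lexicographically, provides the random tape. Each output of the machine is a polynomial-time query on this ordered structure, so it has a least fixed-point definition by the Immerman–Vardi theorem [17]. Average over the order as in the proof of Theorem 1. □

### 4.3. A comment

Neither qualification in Theorem 1 can be dropped.

First, consider the lower bound on $\varepsilon$. A sampler produces a uniform tournament exactly, using one coin for each pair of addresses $x<y$. Now take any RBN without input predicates, and give each grounding in turn its more probable value, breaking ties in favor of true. By induction along the list of predicates, the outcome is invariant under all permutations of the domain, so it is not a tournament. This outcome has probability at least $2^{-O(n^k)}$, where $k$ is the largest arity. Hence every RBN has error at least $2^{-n^c}$ on this model, for some $c$.

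Second, consider the use of arbitrary placements. If we always had $N=n$, a sampler could output the parity of $n$. The next section shows that no RBN comes close to doing so.

## 5. Smoothness laws for relational Bayesian networks

Query probabilities in RBNs need not converge, as Example 3 will illustrate. They nevertheless obey a strong constraint. Shelah used circuits to show that the probability of a sentence in a random ordered graph changes by $o(1)$ from one domain size to the next [29]. Boppana and Spencer found the polylogarithmic scale of this phenomenon [5]. We follow their route through circuits, but we need a law that is accurate to every polynomial order, because that is the version for which we prove a converse.

Suppose the input predicates are unary, say $U_1,\dots,U_r$, and partition the domain into classes of sizes $k=(k_1,\dots,k_r)$. Write $|k|=k_1+\dots+k_r$. The probability of a first-order sentence then depends only on $k$. The case $r=1$ is that of a network without input. Define the box
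$$B_d(k)=\left\{k'\in\mathbb N^r:\ k_i\le k'_i\le k_i+\frac{k_i}{(\log|k|)^d}\ \text{ for all } i\right\}.$$

**Definition 4.** A function $f:\mathbb N^r\setminus\{0\}\to[0,1]$ is *locally polynomial* if, for every $c$, there is a $d$ with the following property. Whenever $|k|$ is large enough, some polynomial of total degree at most $\log|k|$ is within $|k|^{-c}$ of $f$ on $B_d(k)$. □

**Theorem 3.** *Take an RBN with unary input predicates $U_1,\dots,U_r$, and a first-order sentence. Let $\Phi(k)$ be the probability of the sentence when the $U_i$ partition the domain into classes of sizes $k$. Then $\Phi$ is locally polynomial, and a single $d$ serves for all $c$.*

**Proof.** Turn the sentence into an output predicate of arity zero. Fix $k$, and put $n=|k|$ and $N=3n$. Lemma 1 gives a sampler with error $2^{-N}$. Once its coins are fixed, it is a circuit of constant depth and size $n^{O(1)}$. Let $e$ be the exponent in (F5) for that depth, and put
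$$d=e+1,\qquad q=\lfloor(\log n)^d\rfloor,\qquad u_i=\lfloor k_i/q\rfloor .$$

For class $i$, reserve $k_i-(q-1)u_i$ addresses that are always occupied. Reserve a further $2qu_i$ addresses, each of which is occupied by an element of that class when an associated Boolean variable equals $1$. This takes at most $3k_i$ addresses, so the classes fit disjointly in memory. Leave all other addresses empty. The circuit is now a function of the Boolean variables.

Apply a random restriction with $p=1/q$. By (F5), the restricted circuit has a decision tree of depth less than $\lceil\log n\rceil$, except with probability
$$\left(O(1/\log n)\right)^{\lceil\log n\rceil}=n^{-\omega(1)} .$$

Let $G$ be the event that, in each class $i$, exactly $2u_i$ variables are free, $(q-1)u_i$ are fixed to $1$, and $(q-1)u_i$ are fixed to $0$. These integers are the means of a trinomial distribution, so they form its most likely outcome. Each class has at most $(2n+1)^2$ outcomes, so $G$ has probability at least $(2n+1)^{-2r}$. Conditional on $G$, the exceptional probability is therefore still $n^{-\omega(1)}$, uniformly in the coins.

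Take $k+j\in B_d(k)$, so that $0\le j_i\le u_i$. Complete a restriction in $G$ by choosing uniformly $j_i$ free variables of class $i$, setting them to $1$, and setting the others to $0$. Every completion is a placement of a structure with class sizes $k+j$. Averaged over coins, restrictions in $G$ and completions, the circuit thus accepts with probability within $2^{-N}$ of $\Phi(k+j)$.

We finish by symmetrizing, as in Minsky and Papert [24]. Suppose a branch of a decision tree reads $\alpha_i$ ones and $\beta_i$ zeros in class $i$. A random completion follows it with probability
$$\prod_{i=1}^r\frac{(j_i)_{\alpha_i}\,(2u_i-j_i)_{\beta_i}}{(2u_i)_{\alpha_i+\beta_i}},$$
where $(x)_a$ is the falling factorial. This is a polynomial in $j$ whose degree is at most the length of the branch. Sum over accepting branches, and average over coins and restrictions in $G$, counting exceptional restrictions as $0$. The result has degree at most $\log n$, and it is within $n^{-\omega(1)}$ of $\Phi$ throughout $B_d(k)$. □

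To apply the theorem we use a standard estimate, in the manner of Ehlich and Zeller [11].

**Lemma 3.** *Let $Q$ be a polynomial in at most $r$ variables, of degree at most $D\ge1$ in each. Let $I$ be a real box with integer corners and sides $\ell_i\ge2D^2$. If $|Q|\le B$ at the integer points of $I$, then for every multi-index $\alpha$, throughout $I$,*
$$|\partial^\alpha Q|\le 2^rB\prod_i(2D^2/\ell_i)^{\alpha_i}.$$

**Proof.** In one variable, let $B'$ be the maximum of $|Q|$ on the interval. Markov's inequality for polynomials gives $|Q'|\le2D^2B'/\ell\le B'$. Every point is within $1/2$ of an integer point, so $B'\le B+B'/2$, that is, $B'\le2B$. Applying this to one coordinate at a time gives $|Q|\le2^rB$ on $I$. Now apply Markov's inequality once for each derivative. □

**Corollary 1.** *Let $\mathbb P_n(\phi)$ be the probability of a first-order sentence $\phi$ in an RBN without input predicates, on a domain of size $n$.*

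1. *For some $d$ and all large $n$, we have $|\mathbb P_{n+1}(\phi)-\mathbb P_n(\phi)|\le(\log n)^d/n$.*
2. *If $\phi$ has no models of odd size, then $\mathbb P_n(\phi)=O(n^{-c})$ for every $c$.*

**Proof.** For the first claim, take the polynomial of Theorem 3 with $c=2$. It is bounded by $2$ at the integers of an interval of length $n/(\log n)^{O(1)}$. By Lemma 3, its derivative there is at most $(\log n)^{O(1)}/n$.

For the second claim, let $n$ be even, and let $Q$ be the polynomial for the box at $n-1$. Then $x\mapsto Q(n-1+2x)$ is $O(n^{-c})$ at the integers of an interval that starts at $0$ and has length $n/(\log n)^{O(1)}$. By Lemma 3, it is also $O(n^{-c})$ at $x=1/2$. □

In particular, an RBN without input generates a perfect matching, or a cubic graph, only with superpolynomially small probability. This holds even though it can generate uniform permutations and trees.

## 6. The definability of combination functions

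On Boolean arguments, a combination function is a function $f(k_1,k_2)$ of the numbers of true and false arguments. We consider more generally functions $f:\mathbb N^r\setminus\{0\}\to[0,1]$ of the sizes of $r$ classes.

Call $f$ *definable* if, for every $c$, there are an RBN and a sentence, as in Theorem 3, with $\Phi(k)=f(k)+O(|k|^{-c})$. Arbitrary polynomial accuracy is the natural requirement, because a network may invoke a combination function at polynomially many groundings.

Since a specification is a finite object, a converse to Theorem 3 needs a computability assumption. Say that $f$ is *logspace computable* if, given $k$ in binary and $b$ in unary, a binary fraction within $2^{-b}$ of $f(k)$ can be computed in logarithmic space.

We also need some control near $0$ and $1$. Say that $f$ is *steady* if there are constants $C,d$ such that, for large $|k|$ and all $k',k''\in B_d(k)$,
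$$f(k')\le Cf(k'')\qquad\text{and}\qquad 1-f(k')\le C(1-f(k'')).$$
Every function bounded away from $0$ and $1$ is steady. So is $|k|^{-\alpha}$, for $\alpha>0$.

**Theorem 4.** *Every definable function is locally polynomial. Conversely, every locally polynomial function that is steady and logspace computable is definable.*

In particular, for any logspace computable $f$, the function $(1+2f)/4$ is definable if and only if $f$ is locally polynomial.

The difficulty in the converse is that a sampler can estimate counts only to inverse polylogarithmic relative accuracy, whereas we want inverse polynomial accuracy in $f$. As in the theory of Bernoulli factories [20,25], we toss the required coin without computing its bias, by means of an unbiased estimate.

**Proof.** The first claim follows from Theorem 3, applied to networks of increasing accuracy.

For the converse, fix a positive integer $c$. By Theorem 1, it suffices to build a sampler that accepts with probability $f(k)+O(n^{-c})$, where $n=|k|$. Choose an integer $d\ge1$ that works both for steadiness and for Definition 4 with exponent $c+r$. Put
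$$\lambda=\lceil\log N\rceil,\qquad L=\lambda^d,\qquad \theta=\frac1{L\lambda^3},\qquad T=L^2\lambda^{10}.$$
All asymptotic estimates below hold as $n\to\infty$, uniformly in $N\ge n$.

*Step 1: estimating the counts.* By (F2), the sampler can count exactly every class with $k_i\le T$. Call the other classes *large*.

For a large class and each $s\le\lambda$, form a pilot subset that keeps each element independently with probability $2^{-s}$, using a conjunction of $s$ coins. Let $s_i$ be the least $s$ whose pilot subset has at most $T$ elements. By Chernoff's bound, except with probability $\exp(-\Omega(\lambda^4))$, the $s_i$ exist and satisfy
$$T/4\le k_i2^{-s_i}\le2T. \tag{1}$$

Form $\lambda+1$ fresh subsets at rate $2^{-s_i}$, and let $X_{i,0},\dots,X_{i,\lambda}$ be their sizes multiplied by $2^{s_i}$. Given the $s_i$, these estimates are independent, and $\mathbb E[X_{i,j}]=k_i$. Call an estimate *accurate* if it is within $\theta k_i$ of $k_i$. Under (1), each is inaccurate with probability at most
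$$2\exp(-\theta^2T/12)=2\exp(-\lambda^4/12).$$
An accurate estimate comes from at most $3T$ elements, so the sampler can obtain it by (F2).

Put $b_i=X_{i,0}$ for large classes, and $b_i=k_i$ otherwise. From now on, condition on values of the $s_i$ that satisfy (1), and on accurate values of the $b_i$.

*Step 2: interpolating.* For large classes put $a_i=\lfloor(1-\frac1{2L})b_i\rfloor$; for the others put $a_i=k_i$. Let $D=\lfloor\log|a|\rfloor$. For large classes, also put
$$h_i=\lfloor a_i/(LD)\rfloor,\qquad \ell_i=Dh_i .$$
Let $I$ be the box with sides $[a_i,a_i+\ell_i]$ in the large coordinates. The other coordinates stay fixed at $k_i$, and we no longer treat them as variables.

In each large coordinate, both $k_i-a_i$ and $b_i-a_i$ equal $(1/2+o(1))k_i/L$. Thus $n/2\le|a|\le n$ and $D\le\lambda$. Moreover, $\ell_i=(1+o(1))k_i/L\ge2D^2$. It follows that $I$ contains $k$ and $b$. The integer points of $I$ lie in $B_d(a)$, because $\ell_i\le a_i/L$ and $L\ge(\log|a|)^d$.

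Consider the grid with coordinates $a_i+jh_i$, for $0\le j\le D$. Compute $f$ on the grid to within $N^{-c-r}$. Let $Q$ be the polynomial of degree at most $D$ in each variable that interpolates these values. Definition 4 supplies a polynomial $Q_0$, of degree at most $D$, that is within $|a|^{-c-r}$ of $f$ on $B_d(a)$. On the grid, therefore, $|Q-Q_0|\le2|a|^{-c-r}$.

For $D+1$ equally spaced nodes, the $j$th Lagrange basis polynomial is bounded by $\binom Dj$ between the extreme nodes. So $|Q-Q_0|\le2^{rD}\cdot2|a|^{-c-r}\le2|a|^{-c}$ on $I$. Consequently
$$|Q-f|\le\eta:=3|a|^{-c}\quad\text{at the integer points of } I. \tag{2}$$

*Step 3: an unbiased estimate.* With $i$ ranging over the large classes and $0\le\alpha_i\le D$, put
$$Y=\sum_\alpha\frac{\partial^\alpha Q(b)}{\alpha!}\prod_i\prod_{j=1}^{\alpha_i}(X_{i,j}-b_i).$$
By independence and Taylor's formula, $\mathbb E[Y]=Q(k)$, which is within $\eta$ of $f(k)$.

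We claim that $Y$ is almost a probability when all estimates are accurate. By (2) and steadiness, $|Q|\le Cf(b)+\eta$ at the integer points of $I$. Accuracy gives
$$\frac{2D^2}{\ell_i}\,|X_{i,j}-b_i|\le(4+o(1))\lambda^2\theta L\le\frac5\lambda .$$
So Lemma 3 yields, for large $n$,
$$|Y-Q(b)|\le2^r\,(Cf(b)+\eta)\left(\exp(5r/\lambda)-1\right)\le f(b)+\eta .$$
As $Q(b)\ge f(b)-\eta$, we obtain $Y\ge-2\eta$. The same argument for $1-Q$ and $1-f$ gives $Y\le1+2\eta$.

Whether or not the estimates are accurate, $|X_{i,j}-b_i|\le2N^2$. Lemma 3 then gives $|Y|\le2^{O(\lambda^2)}$. Inaccurate estimates therefore contribute at most $2^{O(\lambda^2)}\exp(-\Omega(\lambda^4))=o(n^{-c})$ to $\mathbb E[|Y|]$.

*Step 4: tossing the coin.* The sampler clips $Y$ to $[0,1]$, computes the result to $c\lambda$ binary places, and compares it with a number spelled by $c\lambda$ fresh coins. If some required count or parameter is unavailable, it rejects.

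These digits are a function of $\lambda$, the $s_i$ and the counts from Step 1, which form a definable string of length $\lambda^{O(1)}$ when written in unary. The function is computable in logarithmic space. Indeed, it evaluates $f$ at no more than $(\lambda+1)^r$ points, expands Lagrange's formula around $b$, and forms $Y$. Apart from the evaluations of $f$, this takes a constant number of rounds of the operations in (F4); products of integer polynomials reduce to products of integers by substituting a large power of two. By (F3), the digits are definable.

By Step 3, the sampler accepts with probability $Q(k)+O(\eta)+O(n^{-c})=f(k)+O(n^{-c})$. Removing the conditioning of Step 1 changes this by at most $\exp(-\Omega(\lambda^4))$. □

The criterion is easy to apply. Write $n=|k|$ and $\sigma(x)=1/(1+e^{-x})$.

**Example 3.** Suppose that, for some $d$ and all large $n$, the function $f$ extends holomorphically, with a uniform bound, to the polydiscs $|z_i-k_i|\le k_i/(\log n)^d$. By Cauchy's estimate along lines through $k$, its Taylor polynomial of degree $\lfloor\log n\rfloor$ has error $O((\log n)^{-\log n})$ on $B_{d+1}(k)$. So $f$ is locally polynomial. This applies to
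$$\sigma\Big(\sum_i w_ik_i/n\Big),\qquad n^{-\alpha},\qquad \frac12+\frac14\sin\big((\ln n)^j\big),$$
for rational weights $w_i$, rational $\alpha>0$, and positive integers $j$. These functions are steady, and they are logspace computable through power series and (F4). Hence they are definable.

The first is logistic regression on proportions [32]. For the second, run an independent copy of its sampler for each pair of elements. By Theorem 1, the Shelah–Spencer graphs $G(n,n^{-\alpha})$, with $\alpha$ rational, are defined by RBNs with any prescribed inverse polynomial error. The third shows that convergence fails, and that no single exponent in Corollary 1 serves for all networks. □

**Example 4.** If $f$ is locally polynomial, Lemma 3 bounds its $j$th differences by $(\log n)^{O(1)}/n^j$, for each fixed $j$, wherever all $k_i$ are of order $n$. Look near $k_1=k_2$.

- Majority has a first difference equal to $1$, so it is not definable.
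- The function $\sigma((k_1-k_2)/n^\beta)$ has a first difference of order $n^{-\beta}$. For $0\le\beta\le1$, it is therefore definable exactly when $\beta=1$.
- The function $\max(k_1,k_2)/n$ has a second difference of order $1/n$. So the maximum of two means is not definable, although it is a Lipschitz function of the proportions. □

## 7. Conclusion: what remains to be characterized?

We have shown that acyclic relational Bayesian networks with mean and noisy-or capture constant-depth sampling from arbitrary placements, up to exponentially small error. A single departure from the specifications of Cozman and Mauá, a coin of bias $1/n$, accounts for all of this power. The characterization turns sampling algorithms into specifications, and circuit lower bounds into inexpressibility proofs. It also yields a smoothness law that classifies the definable combination functions of Boolean arguments, among those that are steady and logspace computable.

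Our constructions are asymptotic, and they use latent predicates of fairly high arity. It remains to determine what can be specified with a fixed arity, a question close to the study of first-order reductions between random structures [8,9]. We have not classified combination functions of arbitrary real arguments, nor functions that approach $0$ or $1$ without being steady. Finally, Example 4 shows that the maximum of real-valued arguments goes beyond mean and noisy-or at polynomial accuracy. We do not know which class of samplers it captures.

## References

[1] David J. Aldous, The random walk construction of uniform spanning trees and uniform labelled trees, SIAM J. Discrete Math. 3 (1990) 450–465.

[2] David A. Mix Barrington, Neil Immerman, Howard Straubing, On uniformity within NC¹, J. Comput. Syst. Sci. 41 (1990) 274–306.

[3] Andreas Blass, Yuri Gurevich, Dexter Kozen, A zero-one law for logic with a fixed-point operator, Inf. Control 67 (1985) 70–90.

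[4] Béla Bollobás, Oliver Riordan, The diameter of a scale-free random graph, Combinatorica 24 (2004) 5–34.

[5] Ravi B. Boppana, Joel Spencer, Smoothness laws for random ordered graphs, in: Logic and Random Structures, DIMACS Series, vol. 33, American Mathematical Society, 1997.

[6] Kevin J. Compton, C. Ward Henson, Saharon Shelah, Nonconvergence, undecidability, and intractability in asymptotic problems, Ann. Pure Appl. Log. 36 (1987) 207–224.

[7] Fabio G. Cozman, Denis D. Mauá, The finite model theory of Bayesian network specifications: Descriptive complexity and zero/one laws, Int. J. Approx. Reason. 110 (2019) 107–126.

[8] Danila Demin, Maksim Zhukovskii, First order complexity of finite random structures, in: Symposium on Logic in Computer Science, 2024; arXiv:2402.02567.

[9] Jan Dreier, Jamie Tucker-Foltz, Pseudorandom finite models, in: Symposium on Logic in Computer Science, 2023; arXiv:2304.12109.

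[10] Arnaud Durand, Clemens Lautemann, Malika More, A simple proof of the polylog counting ability of first-order logic, SIGACT News 38 (4) (2007) 40–45.

[11] Hartmut Ehlich, Karl Zeller, Schwankung von Polynomen zwischen Gitterpunkten, Math. Z. 86 (1964) 41–44.

[12] Kord Eickmeyer, Martin Grohe, Randomisation and derandomisation in descriptive complexity theory, Log. Methods Comput. Sci. 7 (3) (2011).

[13] Prahladh Harsha, Tulasimohan Molli, Ashutosh Shankar, Criticality of AC⁰-formulae, in: Computational Complexity Conference, 2023.

[14] Johan Håstad, On the correlation of parity and small-depth circuits, SIAM J. Comput. 43 (2014) 1699–1708.

[15] Lauri Hella, Phokion G. Kolaitis, Kerkko Luosto, Almost everywhere equivalence of logics in finite model theory, Bull. Symb. Log. 2 (1996) 422–443.

[16] William Hesse, Eric Allender, David A. Mix Barrington, Uniform constant-depth threshold circuits for division and iterated multiplication, J. Comput. Syst. Sci. 65 (2002) 695–716.

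[17] Neil Immerman, Descriptive Complexity, Springer, 1999.

[18] Manfred Jaeger, Relational Bayesian networks, in: Conference on Uncertainty in Artificial Intelligence, 1997, pp. 266–273.

[19] Manfred Jaeger, Convergence results for relational Bayesian networks, in: Symposium on Logic in Computer Science, 1998, pp. 44–55.

[20] Michael S. Keane, George L. O'Brien, A Bernoulli factory, ACM Trans. Model. Comput. Simul. 4 (1994) 213–219.

[21] Jeong Han Kim, Oleg Pikhurko, Joel Spencer, Oleg Verbitsky, How complex are random graphs in first order logic?, Random Struct. Algorithms 26 (2005) 119–145.

[22] Vera Koponen, Felix Weitkämper, Asymptotic elimination of partially continuous aggregation functions in directed graphical models, Inf. Comput. 293 (2023); arXiv:2106.10122.

[23] Vera Koponen, Felix Weitkämper, On the relative asymptotic expressivity of inference frameworks, Log. Methods Comput. Sci. 20 (4) (2024); arXiv:2204.09457.

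[24] Marvin Minsky, Seymour Papert, Perceptrons, MIT Press, 1969.

[25] Şerban Nacu, Yuval Peres, Fast simulation of new coins from old, Ann. Appl. Probab. 15 (2005) 93–115.

[26] V. A. Nepomnjaščiĭ, Rudimentary predicates and Turing calculations, Sov. Math. Dokl. 11 (1970) 1462–1465.

[27] Benjamin Rossman, Criticality of regular formulas, in: Computational Complexity Conference, 2019.

[28] Nicole Schweikardt, Arithmetic, first-order logic, and counting quantifiers, ACM Trans. Comput. Log. 6 (2005) 634–671.

[29] Saharon Shelah, Very weak zero one law for random graphs with order and random binary functions, Random Struct. Algorithms 9 (1996) 351–358.

[30] Saharon Shelah, Joel Spencer, Zero-one laws for sparse random graphs, J. Am. Math. Soc. 1 (1988) 97–115.

[31] Emanuele Viola, The complexity of distributions, SIAM J. Comput. 41 (2012) 191–218.

[32] Felix Weitkämper, Scaling the weight parameters in Markov logic networks and relational logistic regression models, arXiv:2103.15140.
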